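# Solvability Thresholds for Inverse Singular Value Problems with a Multiple Largest Singular Value

Claude

*Autonomous unpublished manuscript*

**Abstract**

The parameters of an affine family of real $m\times n$ matrices are to be chosen so that the $p$ largest singular values, $2\le p\le n\le m$, all equal a given number exceeding the least spectral norm in the family. Although this amounts to only $p(p+1)/2$ equations, it is shown that exactly $(p-1)(m+n-p+1)$ independent parameters are needed to guarantee a solution. For families without a constant term the exact number is shown to be $(p-1)m+1$, provided that $p\le3$, or $m\ge(p-2)(n-p+2)+2$, or $m$ is divisible by a power of two that is at least $n$. In these cases the dimension which, by Flanders' theorem, forces a matrix of rank at least $p$ already forces a nonzero matrix whose $p$ largest singular values coincide. The same holds for complex matrices when $m$ is a prime power. For the remaining sizes only bounds are obtained.

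## 1. Introduction.

Most work on inverse singular value problems concerns the computation of a solution that is assumed to exist. Chu [5] introduced a gradient flow and a Newton method, and raised the question of existence. For later methods see, for example, [6, 13].

When the largest prescribed singular value has multiplicity $p$, the Newton step in [5] acquires $q:=p(p-1)/2$ additional equations. To restore the balance between equations and unknowns, Chu proposed a modified problem, called (ISVP'), in which the $q$ smallest singular values are left free. In this paper we determine how far such a modification is from guaranteeing a solution. We leave *all* singular values after the $p$-th free, and we allow any number of parameters:

> **(MSVP)** Given $B_0\in R^{m\times n}$, linearly independent $B_1,\ldots,B_d\in R^{m\times n}$, and a number $\sigma^*>\min_c\|B(c)\|$, where
> $$B(c):=B_0+c_1B_1+\ldots+c_dB_d, \tag{1}$$
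> find $c\in R^d$ such that $\sigma_1(B(c))=\ldots=\sigma_p(B(c))=\sigma^*$.

Here $2\le p\le n\le m$, singular values are in decreasing order, and $\|\cdot\|$ is the spectral norm. Apart from the case of equality, the restriction on $\sigma^*$ is clearly necessary. Let $N$ be the least $d$ for which every (MSVP) with the given $m,n,p$ has a solution. Let $N_0$ be the corresponding number for *homogeneous* problems, those with $B_0=0$. Since parameters can be frozen, solvability persists for all larger $d$.

We shall write
$$r:=p-1,\qquad \Delta_k:=k(m+n-k). \tag{2}$$
Thus $\Delta_k$ is the dimension of the set of matrices of rank at most $k$, and $\Delta_0<\Delta_1<\ldots<\Delta_n$. For $X\neq0$, let $V(X)$ be the right singular subspace belonging to $\sigma_1(X)$, and let $\mu(X):=\dim V(X)$. The Frobenius inner product is $\langle X,Z\rangle$, and $\|Z\|_*$ is the sum of the singular values of $Z$.

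The closest earlier result concerns eigenvalues. Friedland and Loewy [8] proved that, for $2\le p<\nu$, every space of real symmetric $\nu\times\nu$ matrices of dimension $(p-1)(2\nu-p+2)/2$ contains a nonzero matrix whose largest eigenvalue has multiplicity at least $p$, and that this is best possible. Applied to $\begin{bmatrix}0&X\\X^T&0\end{bmatrix}$, it gives
$$N_0\le r(m+n)-\frac{r(r-1)}2 . \tag{3}$$
Counting dimensions of faces, as in Pataki [12], gives $N_0\le N\le\Delta_r+1$. For square matrices and small $r$ both bounds are about $2rm$. On the other hand, Flanders [7] proved that dimension $rm+1$ is exactly what forces a linear space to contain a matrix of *rank* at least $p$. That is a much weaker conclusion than $\mu(X)\ge p$.

Our first result is that
$$N=r(m+n-r) \tag{4}$$
for all $m,n,p$. The lower bound is an example, given in Section 2, that remains unsolvable under small perturbations. The upper bound, proved in Section 4, improves the count of faces by one, much as Barvinok [2] improved Pataki's bound for semidefinite matrices.

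Our main result is that homogeneous problems can need as few as about half that number of parameters. We prove that
$$N_0=rm+1 \tag{5}$$
under any one of the following conditions:

(a) $m$ is divisible by a power of two that is at least $n$;

(b) $m\ge(p-2)(n-p+2)+2$;

(c) $p\le3$.

Thus (5) holds for every $p$ when $m$ is a power of two, and also when $m\ge n^2/4+2$. Case (a) is proved in Section 5, and cases (b) and (c) in Section 6. Complex matrices are treated in Section 7. We do not prove (5) for all sizes.

Several of our tools have well-known sources. The truncated polynomial ring of Section 5 goes back to Hopf [10]. Bundles of eigenvectors were used to force multiple eigenvalues by Friedland, Robbin and Sylvester [9], and the case $p=2$ of (5) needs no more than their idea. Spectral sequences for incidence sets of families of quadratic forms appear in Agrachev and Lerario [1]. The additional steps here are a bound on $d$ by the Jordan blocks of a cohomology ring, and the use of convexity to produce a relation of low degree in that ring.

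## 2. Unsolvable Problems.

We describe each family by the affine space $\mathcal B:=\{B(c)\,|\,c\in R^d\}$. Matrices are partitioned as
$$X=\begin{bmatrix}X_{11}&X_{12}\\X_{21}&X_{22}\end{bmatrix},\qquad X_{11}\in R^{r\times r}.$$

**Example 1** (The homogeneous problem). The matrices whose last $n-r$ columns vanish form a linear space of dimension $rm$ on which $\sigma_p=0$. Hence
$$N_0\ge rm+1. \tag{6}$$

**Example 2** (The affine problem). Let $\sigma^*=1$ and
$$\mathcal B:=\{X\,|\,X_{22}=0,\ \operatorname{trace}X_{11}=r-\tfrac12\}.$$
This space has dimension $\Delta_r-1$ and contains a diagonal matrix of norm $1-\frac1{2r}<\sigma^*$. Suppose $X\in\mathcal B$ and $\|X\|=1$. Each of the first $r$ rows has length at most one, so
$$\|X_{12}\|_F^2\le r-\|X_{11}\|_F^2\le r-\frac{(r-\frac12)^2}{r}=1-\frac1{4r}.$$
Replacing $X_{12}$ by zero leaves a matrix of rank at most $r$. Therefore $\sigma_p(X)\le\|X_{12}\|<1$, and the problem has no solution. Hence
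$$N\ge\Delta_r. \tag{7}$$

Both examples remain unsolvable when the data are slightly perturbed. Otherwise there would be solvable problems converging to the given one. Their solutions would be bounded, by the linear independence of $B_1,\ldots,B_d$, and a limit point would solve the given problem. Thus (6) and (7) cannot be avoided by assuming generic data.

**Example 3** (Arbitrary value and position). It is observed in [5] that the iteration may move the multiple singular value away from the first position. Allowing this, and even leaving $\sigma^*$ free, helps little. Let
$$\mathcal B:=\{X\,|\,X_{22}=0,\ X_{11}+X_{11}^T=2I_r\},$$
which has dimension $\Delta_r-q$. Note that $X_{11}$ is always nonsingular. Suppose $Xv=\sigma u$ and $X^Tu=\sigma v$ with $\sigma>0$, and partition $u$ and $v$ conformally. If $v_1=0$, then $\sigma u_2=X_{21}v_1=0$, and then $X_{11}^Tu_1=\sigma v_1-X_{21}^Tu_2=0$. So $u=0$ and $v=0$. A singular vector for $\sigma$ is thus determined by $v_1\in R^r$. No matrix of $\mathcal B$ has any positive singular value of multiplicity $p$ or more.

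**Example 4** (One more singular value). Let $p<n$. Consider the block diagonal matrices with $p+1$ equal blocks of size $\lfloor\frac m{p+1}\rfloor\times\lfloor\frac n{p+1}\rfloor$, bordered by zeros. All of them satisfy $\sigma_1=\sigma_{p+1}$. So if a value $\sigma_{p+1}^*<\sigma^*$ is also prescribed, as in the (ISVP'), then $\lfloor\frac m{p+1}\rfloor\lfloor\frac n{p+1}\rfloor$ parameters do not suffice. For fixed $p$, no guarantee linear in $m+n$ extends to such data.

## 3. A Duality Lemma.

Unless stated otherwise, $H^*$ is Čech cohomology with coefficients in the field $F_2$, and $H_*$ is singular homology with the same coefficients. All our spaces are semialgebraic. Hence Čech and singular cohomology agree, and the compact spaces are finite polyhedra [3]. We use the following standard facts; see [14, Chapters 5 and 6] and [4, Chapter IV].

**(T1)** A continuous surjection of compact metric spaces with contractible fibers induces an isomorphism in cohomology (Vietoris–Begle).

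**(T2)** If $A$ is a compact subset of a closed $D$-manifold $M$, then $H^i(M,A)\cong H_{D-i}(M\setminus A)$. If $A$ is a proper closed subset of any connected $D$-manifold, then its cohomology with compact supports satisfies $H_c^D(A)=0$.

**(T3)** If a metric space is the union of subsets $Q_1,\ldots,Q_r$, and the class $\xi_k$ restricts to zero on $Q_k$, then $\xi_1\cdots\xi_r=0$. (By tautness $\xi_k$ vanishes on an open neighborhood of $Q_k$, so the relative cup product applies.)

**(T4)** The cohomology of the projective bundle of a rank $k$ vector bundle over $Q$ is a free $H^*(Q)$-module with basis $1,b,\ldots,b^{k-1}$, where $b$ is the class of the tautological line bundle (Leray–Hirsch).

**(T5)** For a continuous map $\pi:E\to P$ of compact metric spaces, let $\mathcal H^j$ be the sheaf associated with $U\mapsto H^j(\pi^{-1}U)$. Its stalk at $y$ is $H^j(\pi^{-1}y)$, and the Leray spectral sequence gives $\dim H^s(E)\le\sum_{i+j=s}\dim H^i(P;\mathcal H^j)$.

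Let $C$ be a compact, convex, semialgebraic subset of the ball $\{\|X\|\le1\}$. Define
$$C':=\{X\in C\,|\,\|X\|=1\},\qquad C^*:=\{Z\,|\,\|Z\|_*=1,\ \langle X,Z\rangle=1\text{ for some }X\in C\}.$$
Suppose $\|X\|\le1$ and $\langle X,Z\rangle=\|Z\|_*=1$. Let $Z=\sum_i\rho_iu_iv_i^T$ be a singular value decomposition with all $\rho_i>0$. Then $u_i^TXv_i=1$ for every $i$, so that
$$Xv_i=u_i,\qquad X^Tu_i=v_i,\qquad \operatorname{rank}Z\le\mu(X). \tag{8}$$

LEMMA 3.1. *We have $H^j(C')\cong H^j(C^*)$ for every $j$. If $C=-C$, then also $H^j(C'/\pm)\cong H^j(C^*/\pm)$. If $\mu\le k$ on $C'$, then $C^*$ consists of matrices of rank at most $k$, and $\dim C^*\le\Delta_k-1$.*

Proof. The compact set
$$\Gamma:=\{(X,Z)\in C'\times C^*\,|\,\langle X,Z\rangle=1\}$$
projects onto both factors. The fiber over $X$ is $\{Z\,|\,\|Z\|_*\le1,\ \langle X,Z\rangle=1\}$. The fiber over $Z$ is $\{X\in C\,|\,\langle X,Z\rangle=1\}$. Both are nonempty and convex, so (T1) applies to both projections. Dividing by the involution $(X,Z)\mapsto(-X,-Z)$ does not change the fibers. The last assertion follows from (8). □

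## 4. The Affine Problem.

We now show that Example 2 has the largest possible dimension.

THEOREM 4.1. *For all $2\le p\le n\le m$, we have $N=(p-1)(m+n-p+1)$.*

Proof. By (7) it suffices to solve every problem with $d=\Delta_r$. Scale so that $\sigma^*=1$, and put $C:=\{X\in\mathcal B\,|\,\|X\|\le1\}$. Since $\mathcal B$ contains a matrix of norm less than one, $C$ is a convex body in $\mathcal B$ with boundary $C'$. Thus $C'$ is a sphere of dimension $d-1$.

Suppose there is no solution, so that $\mu\le r$ on $C'$. By Lemma 3.1, $C^*$ consists of matrices of rank at most $r$, and $H^{d-1}(C^*)\ne0$. Let $T$ be the part of $C^*$ of rank less than $r$. It is closed and has dimension less than $d-1$. The exact sequence
$$H_c^{d-1}(C^*\setminus T)\longrightarrow H^{d-1}(C^*)\longrightarrow H^{d-1}(T)=0$$
shows that $H_c^{d-1}(C^*\setminus T)\ne0$. Now $C^*\setminus T$ is a closed subset of
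$$\{Z\,|\,\operatorname{rank}Z=r,\ \|Z\|_*=1\}. \tag{9}$$
The set (9) is a manifold of dimension $d-1$, and it is connected because $r<n$. By (T2), $C^*$ contains all of (9).

Since $d>rm$, the span of $B_1,\ldots,B_d$ contains a matrix $Y\ne0$ whose first $r$ columns vanish. Its rank is at most $n-r$. Hence there are orthonormal vectors $v_1,\ldots,v_r$ and orthonormal vectors $u_1,\ldots,u_r$ with $Yv_i=0$ and $Y^Tu_i=0$. The matrix $\frac1r\sum_iu_iv_i^T$ belongs to $C^*$, so some $X\in C$ satisfies (8) for these vectors. In suitable orthonormal bases,
$$X+tY=\begin{bmatrix}I_r&0\\0&D+tY'\end{bmatrix},\qquad\|D\|\le1,\quad Y'\ne0.$$
For some $t$ we have $\|D+tY'\|=1$. Then $X+tY\in\mathcal B$ solves the problem, a contradiction. □

## 5. A Bound for the Homogeneous Problem.

By scaling, $N_0-1$ is the largest dimension of a linear space $\mathcal L\subset R^{m\times n}$ such that
$$\mu(X)\le r\quad\text{for all nonzero }X\in\mathcal L. \tag{10}$$
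In this section and the next, $\mathcal L$ is a space of dimension $d\ge1$ satisfying (10).

Let $P$ be the projective space of $\mathcal L$. Then $H^*(P)=F_2[x]/(x^d)$, where $x$ is the first Stiefel–Whitney class of the tautological line bundle [11]. Consider the compact set
$$E:=\{([X],[v])\in P\times RP^{n-1}\,|\,v\in V(X)\} \tag{11}$$
and its projection $\pi$ onto $P$. We write $x$ also for the pullback of $x$ to $E$. Let $a,b\in H^1(E)$ be the pullbacks of the generators of $H^1(RP^{m-1})$ and $H^1(RP^{n-1})$ by the maps $[Xv]$ and $[v]$. The line spanned by $Xv$ is canonically the tensor product of the lines spanned by $X$ and $v$. Therefore, in $H^*(E)$,
$$x=a+b,\qquad a^m=0,\qquad b^n=0. \tag{12}$$

By a *relation* we mean a homogeneous polynomial in $a$ and $b$ that vanishes in $H^*(E)$.

LEMMA 5.1. *Let $I\subset F_2[a,b]$ be an ideal generated by relations and containing $a^m$ and $b^n$. Let $\lambda_1\ge\lambda_2\ge\ldots$ be the sizes of the Jordan blocks of multiplication by $a+b$ on $M:=F_2[a,b]/I$, followed by zeros. Then*
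$$d\le\lambda_1+\ldots+\lambda_r\le\dim M. \tag{13}$$

Proof. Let $Q_k:=\{[X]\in P\,|\,\mu(X)=k\}$. We claim that $x^{\lambda_k}$ vanishes on $Q_k$.

Over $Q_k$ the spaces $V(X)$ form a vector bundle of rank $k$, whose projective bundle is $\pi^{-1}Q_k$. Put $A:=H^*(Q_k)$, a commutative ring. By (T4), the basis $1,b,\ldots,b^{k-1}$ identifies $H^*(\pi^{-1}Q_k)$ with $A^k$. Let $x$ act on $M$ as $a+b$. Then restriction gives an $F_2[x]$-linear map $M\to A^k$. Taking determinants, we obtain an alternating $F_2[x]$-multilinear map
$$\delta:M^k\longrightarrow A,\qquad \delta(1,b,\ldots,b^{k-1})=1.$$

The module $M$ has generators $e_1,e_2,\ldots$ with $x^{\lambda_i}e_i=0$. Hence $1\in A$ is an $F_2[x]$-linear combination of elements $\delta(e_{i_1},\ldots,e_{i_k})$ with $i_1<\ldots<i_k$. Since $i_k\ge k$, each of these is annihilated by $x^{\lambda_k}$. This proves the claim.

By (10), the sets $Q_1,\ldots,Q_r$ cover $P$. So $x^{\lambda_1+\ldots+\lambda_r}=0$ in $H^*(P)$ by (T3), and (13) follows. □

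THEOREM 5.2. *Suppose $m'\ge m$, and $m'$ is divisible by a power of two that is at least $n$. Then $N_0\le(p-1)m'+1$. In particular, if $m$ itself is divisible by such a power, then $N_0=(p-1)m+1$.*

Proof. Let $2^j\ge n$ divide $m'$, and take $I=(a^m,b^n)$. In $M$ we have
$$(a+b)^{m'}=(a^{2^j}+b^{2^j})^{m'/2^j}=a^{m'}=0.$$
Thus every $\lambda_k$ is at most $m'$, and $d\le rm'$ by Lemma 5.1. The lower bound is (6). □

## 6. Tall Matrices and Small Multiplicities.

For other values of $m$, the relations (12) may allow Jordan blocks larger than $m$. A single further relation of degree $r$ is enough to recover the sharp bound.

LEMMA 6.1. *If $\dim H^r(E)\le r$, then $d\le rm$.*

Proof. There are $r+1$ monomials of degree $r$, so there is a nonzero relation $g$ of that degree. Let $a^sb^t$, with $s+t=r$, be its leading monomial in lexicographic order. Take $I=(a^m,b^n,g)$. Then $M$ is spanned by the monomials $a^ib^j$ with $i<m$ and $j<n$ that are not divisible by $a^sb^t$. There are at most $sn+tm\le rm$ of these. Now apply Lemma 5.1. □

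To estimate $H^r(E)$ we use the closed sets
$$P_k:=\{[X]\in P\,|\,\mu(X)\ge k\}.$$
Note that $P_1=P$ and that $P_{r+1}$ is empty.

LEMMA 6.2. *We have*
$$\dim H^r(E)\le\sum_{k=1}^r\dim H^{r+1-k}(P_k). \tag{14}$$

Proof. The fiber of $\pi$ over $[X]$ is a projective subspace of $RP^{n-1}$ of dimension $\mu(X)-1$. Its cohomology in degree $j$ is one-dimensional and spanned by $b^j$ if $[X]\in P_{j+1}$, and is zero otherwise. Thus the sheaf $\mathcal H^j$ of (T5) vanishes off $P_{j+1}$, and the global section $b^j$ identifies it with the constant sheaf $F_2$ on $P_{j+1}$. Hence $H^i(P;\mathcal H^j)=H^i(P_{j+1})$, and (T5) gives (14). □

The next lemma is where the linearity of $\mathcal L$ enters, through convexity.

LEMMA 6.3. *If $1\le k\le r$ and $d-2-i\ge\Delta_{k-1}$, then $\dim H^i(P_k)\le1$.*

Proof. This is clear for $k=1$, so let $k\ge2$. By (T2), the exact sequence of the pair $(P,P_k)$ contains
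$$H^i(P)\longrightarrow H^i(P_k)\longrightarrow H_{d-2-i}(P\setminus P_k). \tag{15}$$
It suffices to show that $H_j(P\setminus P_k)=0$ for $j\ge\Delta_{k-1}$. For $0<\epsilon<1$, define
$$C_\epsilon:=\{X\in\mathcal L\,|\,\sigma_1(X)\le1,\ \sigma_1(X)+\ldots+\sigma_k(X)\le k-\epsilon\}. \tag{16}$$
The sum of the $k$ largest singular values is a norm. So $C_\epsilon$ is compact, convex, semialgebraic and symmetric. Moreover $\mu\le k-1$ on $C'_\epsilon$. By Lemma 3.1, the cohomology of $C_\epsilon'/\pm$, and hence its homology, vanishes in degrees $j\ge\Delta_{k-1}$.

The sets $C'_\epsilon/\pm$ lie in $P\setminus P_k$, and every compact subset of $P\setminus P_k$ lies in one of them. Every cycle of dimension $j\ge\Delta_{k-1}$ in $P\setminus P_k$ is therefore a boundary. □

THEOREM 6.4. *For all $2\le p\le n\le m$,*
$$N_0\le\max\{(p-1)m+1,\ (p-2)(m+n-p+2)+3\}. \tag{17}$$
*In particular, $N_0=(p-1)m+1$ if $m\ge(p-2)(n-p+2)+2$.*

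Proof. Suppose $\mathcal L$ satisfies (10) and $d\ge\Delta_{r-1}+3$. For $1\le k\le r$,
$$d-2-(r+1-k)\ge\Delta_{r-1}-(r-k)\ge\Delta_{k-1}.$$
By Lemma 6.3, each of the $r$ terms in (14) is at most one. Lemma 6.1 then gives $d\le rm$. Thus every space satisfying (10) has $d\le\max\{rm,\Delta_{r-1}+2\}$, which is (17). The inequality $\Delta_{r-1}+2\le rm$ is equivalent to the stated condition on $m$, and (6) completes the proof. □

Theorem 6.4 settles $p=2$ for all sizes, and $p=3$ for $m>n$. For square matrices and $p=3$ it misses by one. We close this gap by examining the borderline case of Lemma 6.3.

THEOREM 6.5. *If $p\in\{2,3\}$ and $p\le n\le m$, then $N_0=(p-1)m+1$.*

Proof. By Theorems 5.2 and 6.4, we may assume that $r=2$ and that $m=n$ is not a power of two. Suppose $\mathcal L$ satisfies (10) with $d=2m+1$.

Lemmas 6.1 and 6.2 give $\dim H^1(P_2)\ge2$. By (15), $H_{2m-2}(P\setminus P_2)\ne0$. Take $k=2$ in (16). As in the proof of Lemma 6.3, it follows that $H^{2m-2}(C_\epsilon^*/\pm)\ne0$ for some $\epsilon$.

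The set $C_\epsilon^*$ consists of matrices $uv^T$ with unit vectors $u$ and $v$. So $C_\epsilon^*/\pm$ is a closed subset of the connected $(2m-2)$-manifold
$$S:=RP^{m-1}\times RP^{m-1},$$
and by (T2) it equals $S$. In view of (8), for all unit vectors $u$ and $v$ there is an $X\in\mathcal L$ with
$$Xv=u,\qquad X^Tu=v,\qquad\sigma_2(X)<\sigma_1(X)=1. \tag{18}$$

Let $Z=\rho_1u_1v_1^T+\rho_2u_2v_2^T$, with $\rho_1\ge\rho_2\ge0$, be a singular value decomposition of a nonzero matrix of rank at most two. Choosing $X$ as in (18) for $u_1$ and $v_1$, we get
$$\langle X,Z\rangle\ge\rho_1-\rho_2\sigma_2(X)>0.$$
So no such $Z$ is orthogonal to $\mathcal L$.

Let $\tau$ be the vector bundle over $S$ whose fiber at $([u],[v])$ is $\{uy^T+zv^T\,|\,y,z\in R^m\}$. It has rank $2m-1$, and its elements are matrices of rank at most two. Orthogonal projection onto $\mathcal L$ therefore embeds $\tau$ in the trivial bundle $S\times\mathcal L$, with a complement $\eta$ of rank two.

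If $\alpha$ and $\beta$ are the two tautological line bundles over $S$, there is an exact sequence
$$0\longrightarrow\alpha\otimes\beta\longrightarrow(\alpha\otimes R^m)\oplus(R^m\otimes\beta)\longrightarrow\tau\longrightarrow0.$$
By the Whitney product formula [11], the total Stiefel–Whitney class of $\eta$ in $H^*(S)=F_2[a,b]/(a^m,b^m)$ is
$$w(\eta)=(1+a+b)(1+a)^{-m}(1+b)^{-m}.$$
Choose $j$ with $2^{j-1}<m<2^j$, and put $e:=2^j-m$. Then $1\le e\le m-2$. Since $(1+a)^{2^j}=(1+b)^{2^j}=1$, we have
$$w(\eta)=(1+a+b)(1+a)^e(1+b)^e.$$
The component of degree $2e+1\ge3$ is $a^{e+1}b^e+a^eb^{e+1}\ne0$. This is impossible for a bundle of rank two. Hence $N_0\le2m+1$, and (6) gives equality. □

## 7. Complex Matrices.

Let $N_0^{\mathbb C}$ be defined like $N_0$, but with complex matrices and complex parameters. Here the prime two has no special role.

THEOREM 7.1. *Let $2\le p\le n\le m$, and let $m^+$ be the least prime power with $m^+\ge m$. Then*
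$$(p-1)m+1\le N_0^{\mathbb C}\le(p-1)m^++1.$$
*In particular, $N_0^{\mathbb C}=(p-1)m+1$ if $m$ is a prime power, and $N_0^{\mathbb C}/((p-1)m)\to1$ as $m\to\infty$, uniformly in $n$ and $p$.*

Proof. Example 1 gives the lower bound. Let $m^+$ be a power of the prime $\ell$, and let $\mathcal L$ be a complex space of dimension $d$ satisfying (10). Form $P$, $E$ and $Q_k$ with complex projective spaces, and use coefficients in $F_\ell$. Facts (T3) and (T4) remain valid in this setting.

Let $x,a,b$ be the first Chern classes of the line bundles spanned by $X$, $Xv$ and $v$. On $E$ we have $x=a-b$ and $a^m=b^n=0$, so
$$x^{m^+}=a^{m^+}-b^{m^+}=0.$$
By (T4), $H^*(Q_k)$ injects into $H^*(\pi^{-1}Q_k)$. Hence $x^{m^+}$ vanishes on each $Q_k$. By (T3), $x^{rm^+}=0$ in $H^*(P)=F_\ell[x]/(x^d)$, and so $d\le rm^+$. Finally, $m^+/m\to1$ by the prime number theorem. □

## 8. Comparison of the Bounds.

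Table 1 lists some exact values for real matrices. Its first two rows have the size used in the experiments of [5].

| $(m,n,p)$ | Equations, $p+q$ | Earlier bound (3) | $N$ | $N_0$ | Theorem for $N_0$ |
|---|---|---|---|---|---|
| $(5,4,2)$ | 3 | 9 | 8 | 6 | 6.4 |
| $(5,4,3)$ | 6 | 17 | 14 | 11 | 6.4 |
| $(30,10,6)$ | 21 | 190 | 175 | 151 | 6.4 |
| $(100,100,3)$ | 6 | 399 | 396 | 201 | 6.5 |
| $(64,64,8)$ | 36 | 875 | 847 | 449 | 5.2 |

TABLE 1. *Numbers of parameters that guarantee a solution of the (MSVP).*

Outside cases (a)–(c), our results place $N_0$ between $rm+1$ and the least of the upper bounds given by Theorem 4.1, Lemma 5.1 with $I=(a^m,b^n)$, and (17). We expect that (5) holds for all sizes, but we have not proved it.
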